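\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ov}{\overline}
\newcommand{\tl}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Making Every Response a Best Response:\\ A Short Proof of Investment Efficiency under Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a truthful mechanism in which one bidder can pay to change her value. Li, Zhang, and Zheng (2025) state that if the mechanism secures a $\beta$-fraction of the optimal welfare when this investor best responds, then it secures the same fraction, less her regret, when she learns over repeated rounds. We prove their theorem in full with one change of costs and two displayed inequalities. We charge each investment its gain over a zero-cost option. Every investment then becomes a best response, so the static guarantee covers whatever the learner chose. The argument uses only the definitions. It also closes a gap in the original proof, which passes through a per-round inequality that can fail when $\beta<1$.
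\end{abstract}

\onehalfspacing
\section{Introduction}

A bidder can often raise her value before an auction by making a costly investment. The welfare of a mechanism then depends on the investments it encourages as well as on the allocations it selects. The VCG mechanism gives a single investor the right incentives \citep{Rog92}. Mechanisms built on approximation algorithms need not, and \citet{AKLLM23} determine which of them keep their approximation ratio when the investor best responds.

An investor who knows little about her competitors cannot compute a best response, although she can learn from repeated participation. \citet{LZZ25} ask whether the welfare guarantee survives for such an investor. Their main theorem says that it does, up to an additive loss equal to her regret.

The obstacle is that the hypothesis concerns only best responses, while a learner may choose anything. In this paper, we remove the obstacle by making the investor \emph{indifferent among all of her investments}. The model requires some investment to have zero cost, so we choose the costs that keep this investment free and make every other one tie with it.

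\subsection{An Example}\label{sec:example}

One item is sold to either an investor with value $v$ or a rival with value $y$. If $v>2y$, the investor wins and pays $2y$. Otherwise the rival wins and pays $v/2$. This mechanism is truthful, and it achieves half of the optimal welfare whenever the investor has a zero-cost option and best responds (see Appendix~\ref{sec:appendix}). Let $y=4$, and give the investor the two options in Table~\ref{tab:example}. She loses under both.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
\textbf{Investment} & \textbf{Value} & \textbf{Cost} & \textbf{Utility} & \textbf{Welfare} & \textbf{Optimal welfare}\\
\midrule
$z$ & $0$ & $0$ & $0$ & $4$ & $4$\\
$b$ & $8$ & $3$ & $-3$ & $1$ & $5$\\
\bottomrule
\end{tabular}
\caption{A single-item instance. The last three columns are net of cost.}
\label{tab:example}
\end{table}

Suppose that a learner tries $b$, which is not a best response. Its gain over $z$ is $-3$. Adding this gain to its cost makes $b$ tie with $z$. The guarantee for best responses now applies, and it reads $1+3\ge\frac12(5+3)$. Our proof makes this same move in every round.

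The example also shows why $z$ has to enter the argument. The investment with the highest optimal welfare is $b$. A learner who chooses $b$ has no regret relative to $b$, and yet the welfare is $1<\frac12\cdot 5$. The shortfall is paid for by her regret relative to $z$.\footnote{To place both utilities in $[0,1]$, divide the values and costs by $3$ and pay the investor a lump sum of $1$. None of the comparisons changes.}

\subsection{Summary of Main Results}

Our main result is a short proof of Theorem~3.1 of \citet{LZZ25}, with the same hypothesis, ratio, and regret term (Theorem~\ref{thm:main} below). The proof changes all costs by a single rule, which depends neither on the learner's choice nor on the benchmark investment. It needs no lemma, case distinction, or outside result.

Because the rule ignores the benchmark, it also applies when the benchmark investment changes from round to round. We record the resulting bound as Proposition~\ref{prop:varying}.

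\subsection{Related Literature}

The closest work is \citet{LZZ25}, to whom the dynamic model and the theorem are due. Theirs is the only earlier proof we know. We take from it the idea of freezing the realized state and changing a cost so that the learner's choice becomes a best response. They build a two-option instance out of the learner's choice and the benchmark investment, and follow the two options separately. That instance may have no zero-cost option, in which case the static guarantee does not apply to it. Our contribution is to replace this construction with a uniform one, which is shorter to analyze and always valid. Section~\ref{sec:dynamic} compares the two.

The static model, including the zero-cost requirement, comes from \citet{AKLLM23}. A related state-by-state adjustment of costs underlies their reduction from uncertain to certain investment instances. They also supply algorithms that satisfy the hypothesis of the theorem, including approximation schemes for the knapsack problem.

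Summing a per-round welfare inequality and charging the error to regret is a standard method for games with learning agents \citep{BHLR08,Rou15}; see \citet{Har26} for a survey of no-regret learning in economics. The zero-cost investment plays a role here similar to that of the option to withdraw in the smooth mechanisms of \citet{ST13}.

\section{Model}

We use the model of \citet{LZZ25}, writing each investment as a single letter.

\subsection{Allocation and Mechanisms}

There are finite sets of bidders $N$ and outcomes $O$. An \textbf{allocation instance} $(v,A)$ specifies values $v_{n,o}\ge0$ and feasible allocations $A\subseteq O^N$. We fix a collection $\Omega$ of such instances, whose value profiles form a product set $\prod_n V_n$ with $V_n=\prod_o V_{n,o}$.

An \textbf{allocation algorithm} $x$ selects $x(v,A)\in A$. Let $W_x(v,A)$ be the total value of this allocation, and let $W^*(v,A)$ be the largest total value of an allocation in $A$. Identifying outcomes with indicator vectors, we call $x$ \textbf{weakly monotone} if $(v_n'-v_n)\cdot\big(x_n(v_n',v_{-n},A)-x_n(v,A)\big)\ge0$ always holds. Throughout, we fix such an $x$ together with a payment rule $p$ that makes $(x,p)$ truthful, and bidders report their true values.

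\subsection{Static Investment Environment}

Fix an investor $\iota\in N$ and a finite set of states $S$. An \textbf{investment} $a=(\nu_a,c_a)$ has a value function $\nu_a:S\to V_\iota$ and a cost $c_a\in\R$, which may be negative. We call it \textbf{free} if $c_a=0$. A \textbf{static instance} $\ov\omega=(g,I,\nu_{-\iota},\cA)$ specifies:
\begin{itemize}
\item a distribution $g$ on $S$;
\item a finite set $I$ of investments, \emph{at least one of which is free};
\item for each state $s$, the other bidders' values $\nu_{-\iota}(s)$ and the feasible allocations $\cA(s)$.
\end{itemize}
An investment $a\in I$ and a state $s$ determine $v=(\nu_a(s),\nu_{-\iota}(s))$ and $A=\cA(s)$, and we require $(v,A)\in\Omega$. The resulting \textbf{utility}, \textbf{welfare}, and \textbf{optimal welfare} are
\begin{align*}
u(\ov\omega,s,a)&=v_\iota\cdot x_\iota(v,A)-p_\iota(v,A)-c_a,\\
\ov W_x(\ov\omega,s,a)&=W_x(v,A)-c_a,\\
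\ov W^*(\ov\omega,s,a)&=W^*(v,A)-c_a.
\end{align*}
Omitting the argument $s$ means taking the expectation over $s\sim g$. A \textbf{best response} is an $a\in I$ that maximizes $u(\ov\omega,a)$. The algorithm $x$ is a \textbf{$\beta$-approximation for static investment} if, in every static instance,
\begin{equation}\label{eq:static}
\ov W_x(\ov\omega,a)\ge\beta\,\ov W^*(\ov\omega,b)\qquad\text{for every best response $a$ and every $b\in I$.}
\end{equation}

\subsection{Dynamic Learning Environment}

A \textbf{dynamic instance} $\tl\omega^T$ is a sequence of static instances $\ov\omega^{(t)}=(g^{(t)},I,\nu^{(t)}_{-\iota},\cA^{(t)})$, $t=1,\dots,T$, with a common set $I$. In round $t$, a state $s_t$ is drawn from $g^{(t)}$. A possibly randomized \textbf{online learning algorithm} $\cL$ chooses $a_t\in I$, knowing only $I$, $T$, and the utilities received so far. For $a\in I$, abbreviate
\[
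u_t(a)=u(\ov\omega^{(t)},s_t,a),\qquad
w_t(a)=\ov W_x(\ov\omega^{(t)},s_t,a),\qquad
w_t^*(a)=\ov W^*(\ov\omega^{(t)},s_t,a).
\]
With expectations over the states and the randomness of $\cL$, the \textbf{welfare}, \textbf{optimal welfare}, and \textbf{regret} are
\begin{gather*}
\tl W_x(\tl\omega^T,\cL)=\E\Big[\sum_t w_t(a_t)\Big],\qquad
\tl W^*(\tl\omega^T)=\max_{b\in I}\E\Big[\sum_t w_t^*(b)\Big],\\
\Reg(\tl\omega^T,\cL)=\E\Big[\max_{a\in I}\sum_t u_t(a)-\sum_t u_t(a_t)\Big].
\end{gather*}
The algorithm $x$ is a \textbf{$\beta$-approximation for dynamic investment} if, for all $\tl\omega^T$ and $\cL$,
\begin{equation}\label{eq:dynamic}
\tl W_x(\tl\omega^T,\cL)\ge\beta\,\tl W^*(\tl\omega^T)-\Reg(\tl\omega^T,\cL).
\end{equation}
For a no-regret learner, the additive loss in \eqref{eq:dynamic} is at most $o(T)$.

\section{Main Results}

Section~\ref{sec:dynamic} proves the theorem and compares the proof with the original one. Section~\ref{sec:varying} applies the same inequality to a time-varying benchmark.

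\subsection{Approximation for Dynamic Investment}\label{sec:dynamic}

\begin{theorem}[\citealp{LZZ25}]\label{thm:main}
Let $x$ be weakly monotone and let $\beta\in[0,1]$. If $x$ is a $\beta$-approximation for static investment, then it is a $\beta$-approximation for dynamic investment.
\end{theorem}

We charge each investment its gain over a free one, apply the static guarantee, and bound the effect of the charges by the regret.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z\in I$ be free. Fix a realization of all states and choices, and put $d_t(a)=u_t(a)-u_t(z)$.

Modify $\ov\omega^{(t)}$ by giving $s_t$ probability one and adding $d_t(a)$ to the cost of every $a\in I$. The result is a static instance, because $z$ is still free. The utility, welfare, and optimal welfare of $a$ in state $s_t$ each fall by $d_t(a)$. In particular, every investment now has utility $u_t(z)$, so every investment is a best response. Hence \eqref{eq:static} gives
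\begin{equation}\label{eq:round}
w_t(a)-d_t(a)\ \ge\ \beta\big(w_t^*(b)-d_t(b)\big)\qquad\text{for all }a,b\in I.
\end{equation}
Take $a=a_t$ and sum over $t$. Since $\beta\sum_t d_t(b)$ lies between $\sum_t d_t(b)$ and $0=\sum_t d_t(z)$, it is at most $\max_{a\in I}\sum_t d_t(a)$. Therefore
\begin{equation}\label{eq:sum}
\beta\sum_t w_t^*(b)-\sum_t w_t(a_t)\ \le\ \max_{a\in I}\sum_t d_t(a)-\sum_t d_t(a_t).
\end{equation}
On the right, the terms $u_t(z)$ cancel, so the expectation of that side is $\Reg(\tl\omega^T,\cL)$. Taking expectations and then maximizing over $b$ yields \eqref{eq:dynamic}.
\end{proof}

The proof keeps the state set $S$ and the allocation problem $\Omega$ fixed, and it assumes no bound on utilities. Inequality \eqref{eq:sum} holds for every realization, so it remains true if the environment reacts to the investor's past choices.

\paragraph{Comparison with the original proof.}
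Let $b$ attain $\tl W^*(\tl\omega^T)$. \citet{LZZ25} discard all investments except $b$ and $a_t$, and adjust the cost of $a_t$ until the two tie. From the static guarantee for this pair they infer
\begin{equation}\label{eq:original}
w_t(a_t)\ \ge\ \beta w_t^*(b)-\big(u_t(b)-u_t(a_t)\big).
\end{equation}
The pair need not contain a free investment, and \eqref{eq:original} can be false: in Section~\ref{sec:example}, with $a_t=b$, it reads $1\ge\frac52$. Dropping the zero-cost requirement from the model is no remedy. For $\beta<1$, an instance with a single, sufficiently costly investment would then violate \eqref{eq:static} for every algorithm.

Rearranging \eqref{eq:round} gives the valid replacement for \eqref{eq:original}:
\begin{equation}\label{eq:mixture}
w_t(a_t)\ \ge\ \beta w_t^*(b)-\beta\big(u_t(b)-u_t(a_t)\big)-(1-\beta)\big(u_t(z)-u_t(a_t)\big).
\end{equation}
The regret relative to the benchmark has weight $\beta$, and the regret relative to the free investment has weight $1-\beta$. This agrees with \eqref{eq:original} when $\beta=1$, and it holds with equality in the example.

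\subsection{On a Time-Varying Benchmark}\label{sec:varying}

\citet{LZZ25} also study the benchmark
\[
\tl W^*_{\mathrm{dyn}}(\tl\omega^T)=\sum_t\max_{b\in I}\E[w_t^*(b)],
\]
which may use a different investment in each round. Their bounds for it keep the regret term of \eqref{eq:dynamic} and lose a factor of $|I|$ in the ratio. We do not revisit those bounds. Inequality \eqref{eq:mixture} shows that one can instead keep the ratio, at the price of using the \textbf{dynamic regret}
\[
\Reg_{\mathrm{dyn}}(\tl\omega^T,\cL)=\sum_t\max_{a\in I}\E[u_t(a)]-\E\Big[\sum_t u_t(a_t)\Big].
\]

\begin{proposition}\label{prop:varying}
Under the hypotheses of Theorem~\ref{thm:main}, for all $\tl\omega^T$ and $\cL$,
\[
\tl W_x(\tl\omega^T,\cL)\ \ge\ \beta\,\tl W^*_{\mathrm{dyn}}(\tl\omega^T)-\beta\,\Reg_{\mathrm{dyn}}(\tl\omega^T,\cL)-(1-\beta)\,\Reg(\tl\omega^T,\cL).
\]
\end{proposition}

The proof is in Appendix~\ref{sec:appendix}. Dynamic regret can be linear in $T$, so the bound is useful when the learner is able to track the changes in her environment.

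\section{Conclusion and Discussion}

A guarantee that holds for best responses under all costs also constrains every other response, because suitable costs make all responses optimal at once. Choosing these costs so that a free investment stays free gives \eqref{eq:round}, and the theorem of \citet{LZZ25} follows by summation.

The argument relies on there being a single investor. With several investors, it can be applied to each one while the choices of the others are held fixed, but it does not compare their play with a joint change of investments. The question raised by \citet{LZZ25} about several learning investors is therefore not settled here.

\appendix
\section{Missing Proofs in Sections~\ref{sec:example} and~\ref{sec:varying}}\label{sec:appendix}

Neither argument below is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of the claims about the mechanism in Section~\ref{sec:example}]
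Each bidder faces a price that does not depend on her own report, so the mechanism is truthful. Consider any static instance, and suppress it from the notation. Suppose that in some state an investment of cost $c$ gives the investor value $v$, and the rival has value $y\ge0$. Then
\[
u=\max\{v,2y\}-2y-c,\qquad \ov W_x\ge u+y,\qquad \ov W^*=\max\{v,y\}-c\le u+2y.
\]
The middle inequality holds because the welfare is $u+2y$ when the investor wins and $u+y$ when she loses.

Now take expectations over states. Let $a$ be a best response, $z$ a free investment, and $b$ any investment. Since $u(a)\ge u(z)\ge0$ and $u(a)\ge u(b)$, we have $u(a)\ge\frac12u(b)$. Thus
\[
\ov W_x(a)\ \ge\ u(a)+\E[y]\ \ge\ \tfrac12\big(u(b)+2\E[y]\big)\ \ge\ \tfrac12\ov W^*(b),
\]
which is \eqref{eq:static} with $\beta=\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:varying}]
Let $b_t\in I$ maximize $\E[w_t^*(b)]$. This choice depends only on the instance. Like \eqref{eq:round}, inequality \eqref{eq:mixture} holds for every $b\in I$. Apply it with $b=b_t$, sum over $t$, and take expectations. The claim follows from $\E\big[\sum_t w_t^*(b_t)\big]=\tl W^*_{\mathrm{dyn}}(\tl\omega^T)$ and the two bounds
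\begin{align*}
\E\Big[\sum_t\big(u_t(b_t)-u_t(a_t)\big)\Big]&\le\Reg_{\mathrm{dyn}}(\tl\omega^T,\cL),\\
\E\Big[\sum_t\big(u_t(z)-u_t(a_t)\big)\Big]&\le\Reg(\tl\omega^T,\cL),
\end{align*}
both of which are immediate from the definitions.
\end{proof}

\end{document}
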